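# One Tree for Every Center-Based Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In an ultrametric, $k$-median, $k$-means and $k$-center can be solved for all $k$ by sorting. Most data are not ultrametric, however, and embedding them into one costs a logarithmic factor. We prove that this loss disappears once each node of the tree stores one more number, its *mass*. Every $n$-point metric space has a single such tree, with $O(n)$ nodes, that preserves the optimal clusterings up to an absolute constant for every $k$ and every monotone symmetric norm of the distances. The tree is built without knowing $k$ or the objective, in time nearly linear in the size of a distance matrix or a graph. Afterwards, one sort gives constant-factor solutions for all $k$ under any $(k,z)$ objective. Three lower bounds show that each relaxation in our guarantee is necessary.

## 1 Introduction

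Trees make clustering easy. Draganov, Weber, Jørgensen, Beer, Plant and Assent [11] showed that the standard center-based objectives can be solved optimally in any ultrametric, for all $k$ together, in the time $\texttt{Sort}(n)$ needed to sort $n$ numbers. This suggests fitting a tree once and then exploring many objectives on it at almost no cost.

These solutions are optimal for the tree, but they may be poor for the data. Draganov et al. find that quality depends heavily on which ultrametric is fitted, and they close by calling for fast ways to fit one that models the data well. The strongest form of their question is whether *one* tree can be provably good for *every* number of clusters and *every* center-based objective.

**Our results.** We show that it can, provided that the subtree sizes in the clustering cost are replaced by separately chosen masses. Our main theorem does not refer to any objective. It builds a tree with two properties (Theorem 4.1):

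- The tree never underestimates how many points lie far from a set of centers.
- For any $k$ centers $S$ there are at most $k$ centers $C$ such that, for all $r$ at once, the tree counts at most three times as many points beyond distance $95r$ from $C$ as truly lie beyond distance $r$ from $S$.

Thus the tree preserves the whole distribution of point-to-center distances. For any $z\ge1$, the sorting algorithm of [11] then returns nested center sets whose $\ell_z$ cost *in the original metric* is within $95\cdot3^{1/z}$ of optimal for every $k$ (Theorem 5.1). For any monotone symmetric norm, a constant-factor solution can be read off in about $n^{1+\varepsilon}$ time (Theorem 5.2). Neither step looks at the data again.

The tree can be fitted in nearly linear time on graphs and in subquadratic time in high-dimensional Euclidean space (Theorem 6.1). Finally, the main theorem becomes false if the masses must be subtree sizes, if $C$ must equal $S$, or if the factor three is replaced by one (Proposition 7.1).

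## 2 Related Work

**Ultrametrics.** Every metric embeds into a random dominating ultrametric with expected distortion $O(\log n)$, and this is tight [2, 13]. This gives an $O(\log n)$ guarantee for $k$-median, but expected distortion does not control $k$-means or $k$-center. The maximum gradient embeddings of Mendel and Naor [17] handle general monotone objectives with an expected loss of $O(\log^2n)$. To our knowledge, no tree chosen independently of the objective was known to lose only a constant. Sorting algorithms for clustering in ultrametrics are due to Cohen-Addad et al. [9] and, in general form, to Draganov et al. [11].

**Hierarchical Clustering.** For one fixed objective, constant-factor solutions for all $k$ are well known [10, 15, 18, 19]. The closest work to ours is the online median algorithm of Mettu and Plaxton [18], which Dupré la Tour and Saulpic [12] simplified and accelerated. It picks a valuable ball and descends through ever smaller heavy balls until it reaches a center. Its choices and its analysis depend on the objective. We borrow the descent, as well as the idea of certifying cost by disjoint balls.

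**Center-Based Clustering.** Single objectives admit far better constants than ours; see for example [8]. Byrka, Sornat and Spoerhase [4] obtained a constant factor for ordered $k$-median. Chakrabarty and Swamy [5] obtained the factor $408+\varepsilon$ for any monotone symmetric norm, by guessing the optimal distance profile and rounding a linear program. We use the same kind of guess and replace the linear program by one pass over the tree.

Our tree has the shape of a cover tree [3]. At each single scale, it follows the rule of Charikar et al. [6] for $k$-center with outliers: choose heavy balls and let them claim a larger neighborhood. The new ingredient is an argument that controls all scales simultaneously without spending a single extra center.

## 3 Ultrametrics and Trees with Masses

Let $(X,d)$ be a metric space on $n\ge2$ points with weights $w(x)>0$. Let $\Delta\ge2$ bound the ratio of its largest to its smallest distance. Center sets are nonempty subsets of $X$. Allowing centers in an ambient space changes our distance factors by at most $2$, since each center can be moved to its nearest data point.

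The *profile* of a center set $C$ is
$$N(C,r)=w\big(\{x: d(x,C)>r\}\big),\qquad r\ge0 .$$
It determines the usual objectives. For example, the $(k,z)$-clustering cost $\sum_x w(x)\,d(x,C)^z$ equals $\int_0^\infty N(C,r)\,zr^{z-1}dr$.

An ultrametric is represented by an LCA-tree [11], in which the distance between two leaves is the value of their lowest common ancestor. We add one number to each node.

**Definition 3.1.** A *massed tree* over $X$ is a rooted tree with leaf set $X$ in which each node $\eta$ has a *value* $R(\eta)$ and a *mass* $m(\eta)\ge0$. Values are zero at the leaves and non-decreasing towards the root. A center set $C$ *marks* $\eta$ if the subtree of $\eta$ contains a center. The *tree profile* of $C$ is
$$U(C,r)=\sum\big\{m(\eta):\ \eta\text{ is unmarked and }R(\eta)\le r<R(\mathrm{parent}(\eta))\big\}.$$

If each mass is the weight of the leaves below the node, then $U$ is exactly the profile in the ultrametric. In general, masses need not add up along the tree. A point near a boundary can then count towards one branch at a fine scale and towards another at a coarse scale.

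**Definition 3.2.** A massed tree is an *$(\alpha,\kappa)$-fit* of $(X,d,w)$ if

1. $N(C,r)\le U(C,r)$ for every center set $C$ and every $r\ge0$, and
2. for every center set $S$ there is a center set $C$ with $|C|\le|S|$ such that $U(C,\alpha r)\le\kappa\,N(S,r)$ for every $r\ge0$.

The first condition says that a good solution on the tree is good on the data. The second says that every good solution on the data has a counterpart on the tree.

## 4 Center-based Clustering in Any Metric

**Theorem 4.1.** *Every finite weighted metric space has a $(95,3)$-fit with at most $10n$ nodes. It can be computed deterministically in $O(n^2\log\Delta)$ time.*

With unit weights, this means that the $i$-th largest distance to $C$ is at most $95$ times the $\lceil i/3\rceil$-th largest distance to $S$, for all $i$, and that the tree certifies it.

**Proof Overview.** At each scale $5^j$ we choose a net, giving priority to points with heavy balls, and link each net point to the nearest one at the next scale. Every point then gives its weight to the *heaviest* nearby net point, which need not be its ancestor. Condition 1 follows from the triangle inequality.

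For condition 2, we give each scale a budget of three times the weight that $S$ leaves uncovered there. We visit the scales from coarse to fine. While the current budget is exceeded, we take the heaviest unmarked node at this scale or above and descend through heaviest children to a new center. This meets all budgets, so the task is to show that it opens at most $|S|$ centers.

We match some of our centers to centers of $S$. A heavy ball of ours that $S$ misses makes the budget large. The budget can then only be exceeded if unmatched centers of $S$ cover about twice as much weight, using lighter balls. This gives one inequality per critical scale. Summation by parts and integrality turn these inequalities on weights into one inequality on the number of centers. The full proof is in Appendix A.

## 5 Choosing an Objective

The objective can be chosen after the tree is fitted. Proofs for this section are in Appendix B.

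### 5.1 All Values of $k$ by Sorting

**Theorem 5.1.** *Let $T$ be an $(\alpha,\kappa)$-fit with $O(n)$ nodes, and let $g$ be continuous and non-decreasing with $g(0)=0$. From $T$ alone, in $O(\texttt{Sort}(n))$ time and with $O(n)$ evaluations of $g$, one can order $X$ so that for every $k$ the first $k$ points $C_k$ satisfy*
$$\sum_x w(x)\,g\big(d(x,C_k)\big)\ \le\ \kappa\min_{|S|\le k}\sum_x w(x)\,g\big(\alpha\,d(x,S)\big).$$

For $g(r)=r^z$, Theorem 4.1 gives the ratio $95\cdot3^{1/z}$ in the $\ell_z$ norm. With unit weights, $z=\log_2(3n)$ gives the ratio $190$ for $k$-center. The loss $g$ need not be convex, so truncated and other robust losses are included.

### 5.2 Arbitrary Symmetric Norms

In *minimum-norm $k$-clustering*, the points have unit weights and we minimize a monotone symmetric norm of the vector $(d(x,C))_{x\in X}$. The norm is given by an evaluation oracle.

**Theorem 5.2.** *Fix $\varepsilon>0$. After the preprocessing of Theorem 4.1, and without further access to $d$, the following can be computed for any $k$ and any monotone symmetric norm:*

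1. *a $(285+\varepsilon)$-approximation in polynomial time;*
2. *an $O_\varepsilon(1)$-approximation in $O(n^{1+\varepsilon}\log^3\Delta)$ time with $O(n^\varepsilon\log\Delta)$ evaluations of the norm.*

*Both use at most $k$ centers.*

## 6 From Theory to Practice

Fitting the tree is the expensive step. It can be accelerated when the metric is given implicitly (Appendix C).

**Theorem 6.1.** *Assume unit weights and $\Delta\le n^{O(1)}$. With probability $1-o(1)$, one can compute*

1. *a $(95,9)$-fit of the shortest-path metric of a connected graph with edge set $E$, in $\tilde O(|E|)$ time;*
2. *a $(95\gamma^2,9)$-fit of $n$ points in $\mathbb R^D$, in $D\,n^{1+4/\gamma^2+o(1)}$ time, for any fixed $\gamma\ge2$.*

*Both have at most $10n$ nodes. Part 2 of Theorem 5.2 also holds after this preprocessing.*

In particular, minimum-norm $k$-clustering on such graphs has a constant-factor approximation in $\tilde O(|E|+n^{1+\varepsilon})$ time, whenever the norm can be evaluated in nearly linear time.

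## 7 Lower Bounds

Definition 3.2 relaxes an ordinary embedding in three ways, and each is needed (Appendix D). Write $\mathrm{Cost}_d(C)=\int_0^\infty N(C,r)\,dr$ and $\mathrm{Cost}_T(C)=\int_0^\infty U(C,r)\,dr$ for the two $k$-median costs. Call $T$ *dominating* if $\mathrm{Cost}_T(C)\ge\mathrm{Cost}_d(C)$ for all $C$.

**Proposition 7.1.**

1. *There are $n$ points on a line, with integer weights of total $W$, on which every dominating tree whose masses are subtree weights overestimates the optimal $k$-median cost by a factor of at least $(n-1)/8=\Omega(\log W/\log\log W)$ for some $k$.*
2. *There are $n$-point metrics on which every dominating massed tree overestimates the cost of some center set by a factor $\Omega(\log n)$.*
3. *For every $\alpha\ge1$, some finite weighted metric space has no $(\alpha,1)$-fit.*

## 8 Conclusions and Limitations

One tree suffices for center-based clustering in any metric, up to a constant factor. This gives the approach of fitting once and clustering many times a worst-case guarantee on the original data.

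Our constants are large, and we report no experiments. The guarantees concern clustering cost, not agreement with ground-truth labels. Points are assigned to their nearest center in the original metric, so the center sets of Theorem 5.1 are nested but their partitions need not be. For $k$-median and $k$-means, known methods produce nested partitions at a further constant loss [15, 19]. We leave open whether the factor $3$ can be lowered to $1+\varepsilon$ with $\alpha$ depending only on $\varepsilon$.

## References

[1] A. Andoni, P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. FOCS 2006.

[2] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. FOCS 1996.

[3] A. Beygelzimer, S. Kakade, J. Langford. Cover trees for nearest neighbor. ICML 2006.

[4] J. Byrka, K. Sornat, J. Spoerhase. Constant-factor approximation for ordered $k$-median. STOC 2018.

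[5] D. Chakrabarty, C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. STOC 2019.

[6] M. Charikar, S. Khuller, D. Mount, G. Narasimhan. Algorithms for facility location problems with outliers. SODA 2001.

[7] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. JCSS, 1997.

[8] V. Cohen-Addad, F. Grandoni, E. Lee, C. Schwiegelshohn, O. Svensson. A $(2+\varepsilon)$-approximation algorithm for metric $k$-median. arXiv:2503.10972.

[9] V. Cohen-Addad, S. Lattanzi, A. Norouzi-Fard, C. Sohler, O. Svensson. Parallel and efficient hierarchical $k$-median clustering. NeurIPS 2021.

[10] S. Dasgupta, P. Long. Performance guarantees for hierarchical clustering. JCSS, 2005.

[11] A. Draganov, P. Weber, R. Jørgensen, A. Beer, C. Plant, I. Assent. Ultrametric cluster hierarchies: I want 'em all! NeurIPS 2025. arXiv:2502.14018.

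[12] M. Dupré la Tour, D. Saulpic. Almost-linear time approximation algorithm to Euclidean $k$-median and $k$-means. arXiv:2407.11217.

[13] J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. JCSS, 2004.

[14] K. Fan. Maximum properties and inequalities for the eigenvalues of completely continuous operators. PNAS, 1951.

[15] G. Lin, C. Nagarajan, R. Rajaraman, D. Williamson. A general approach for incremental approximation and hierarchical clustering. SIAM J. Comput., 2010.

[16] M. Luby. A simple parallel algorithm for the maximal independent set problem. SIAM J. Comput., 1986.

[17] M. Mendel, A. Naor. Maximum gradient embeddings and monotone clustering. Combinatorica, 2010.

[18] R. Mettu, C. G. Plaxton. The online median problem. SIAM J. Comput., 2003.

[19] C. G. Plaxton. Approximation algorithms for hierarchical location problems. JCSS, 2006.

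[20] M. Thorup. Quick $k$-median, $k$-center, and facility location for sparse graphs. SIAM J. Comput., 2005.

## A Proofs for Section 4

### A.1 Notation

We allow approximate distances and ball weights from the start, so that one proof serves Theorems 4.1 and 6.1. On a first reading, take $\gamma=\theta=1$.

Fix $\gamma,\theta\ge1$ and radii $r_j=(5\gamma)^jr_0$ for $0\le j\le h$. Choose them so that all nonzero distances lie in $[10\gamma r_0,\,r_h]$ and $h=O(\log\Delta)$.

**Definition A.1.** A *$(\gamma,\theta)$-ladder* consists of metrics $\delta_0,\dots,\delta_h$ on $X$ with values in $\{0,1,2,\dots,\infty\}$ and functions $\beta_0,\dots,\beta_h$ on $X$. Writing $B_j(x)=\{y:\delta_j(x,y)\le1\}$, we require:

- **(L1)** $d(x,y)\le\gamma r_j\,\delta_j(x,y)$, and $d(x,y)\le r_j$ implies $\delta_j(x,y)\le1$;
- **(L2)** $\delta_{j+1}(x,y)\le\lceil\delta_j(x,y)/5\rceil$;
- **(L3)** $\beta_j(x)\le w(B_j(x))\le\theta\beta_j(x)$;
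- **(L4)** $\delta_j(x,y)\le2$ implies $\beta_j(x)\le\beta_{j+1}(y)$.

Thus $\delta_j(x,y)$ is non-increasing in $j$, while $\beta_j(x)$ is positive and non-decreasing in $j$.

The *exact ladder* has $\delta_j=\lceil d/r_j\rceil$ and $\beta_j(x)=w(B_j(x))$. It is a $(1,1)$-ladder. For (L4), note that $\delta_j(x,y)\le2$ implies $B_j(x)\subseteq B_{j+1}(y)$ by (L2).

### A.2 Building the Tree

> **Algorithm 1: Fit.** Input: a ladder.
>
> 1. For each $j$, scan $X$ by decreasing $\beta_j$. Add a point to $V_j$ if its $\delta_j$-distance to every point already in $V_j$ exceeds $8$.
> 2. For each $a\in V_j$, create a node $\eta$ of *level* $j$ at $a$, and put $\beta(\eta)=\beta_j(a)$. Its value is $R_j$, where $R_0=0$ and $R_j=19\gamma r_j$ for $j\ge1$.
> 3. The parent of a node of level $j<h$ is a $\delta_{j+1}$-nearest node of level $j+1$.
> 4. *Rank* all nodes by decreasing $\beta$. Break ties by putting higher levels first, and then arbitrarily.
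> 5. The level-$j$ *owner* of a point $x$ is the first-ranked level-$j$ node within $\delta_j$-distance $9$ of $x$. The mass of a node is the total weight of the points it owns.

Distances to a node are distances to its point. We use only two properties of step 1:

- **(N1)** Distinct level-$j$ nodes have $\delta_j$-distance greater than $8$.
- **(N2)** Each point $x$ has a level-$j$ node $\eta$ with $\delta_j(x,\eta)\le8$ and $\beta(\eta)\ge\beta_j(x)$. We fix one and call it the level-$j$ *leader* of $x$.

By (N2), owners exist. By (L1), distinct points have $\delta_0\ge10$, so $V_0=X$ and each point owns itself at level $0$. Also $\delta_h\le1$, so there is a single root.

We say that a point $x$ *touches* a level-$j$ node $\eta$ if $\delta_j(x,\eta)\le2$.

**Lemma A.2.**

1. *If $\eta$ has level $i$ and $\delta_i(x,\eta)\le10$, then each ancestor $\eta'$ of $\eta$, of level $j$, has $\delta_j(x,\eta')\le10$.*
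2. *If $x$ touches a node $\eta$ of level $j\ge1$, then every level-$(j-1)$ node $\nu$ with $\delta_{j-1}(x,\nu)\le10$ is a child of $\eta$.*

*Proof.* (1) By (L2), $\delta_{i+1}(x,\eta)\le2$. By (N2), the parent of $\eta$ is within $\delta_{i+1}$-distance $8$ of $\eta$. Now induct.

(2) By (L2), $\delta_j(\nu,\eta)\le4$. By (N1), every other level-$j$ node is at distance greater than $4$ from $\nu$. ∎

Apply part 2 to the point of $\eta$ and its level-$(j-1)$ leader. This shows that every node of positive level has a child, so the leaves are exactly $X$. We call the first-ranked child of a node its *heir*.

Let $U_j(C)$ be the total mass of the unmarked level-$j$ nodes. Then $U(C,r)=U_j(C)$ for $R_j\le r<R_{j+1}$, and $U(C,r)=0$ for $r\ge R_h$.

**Lemma A.3.** *$N(C,r)\le U(C,r)$ for all center sets $C$ and all $r\ge0$.*

*Proof.* For $r\ge R_h$ both sides vanish, so let $R_j\le r<R_{j+1}$. Suppose the level-$j$ owner of $x$ is marked by $c\in C$. If $j=0$, then $x=c$. Otherwise $\delta_j(x,c)\le9+10$ by Lemma A.2(1), so $d(x,c)\le R_j$. Hence every point farther than $r$ from $C$ has an unmarked owner. ∎

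### A.3 Meeting All Budgets at Once

> **Algorithm 2: Sweep.** Input: budgets $b_0,\dots,b_h\ge0$.
>
> Start with $C=\emptyset$. Run *phases* $j=h,h-1,\dots,0$. In phase $j$, while $U_j(C)>b_j$:
>
> 1. Take the first-ranked unmarked node of level at least $j$. Call it the *trigger*.
> 2. Follow heirs from the trigger down to a leaf, and add that leaf to $C$.

Each iteration marks its trigger, and marks are never removed. So the algorithm ends with $U_j(C)\le b_j$ for all $j$. The rest of this subsection proves the following.

**Theorem A.4.** *Let $S$ be a center set with $b_j\ge(1+2\theta)N(S,r_j)$ for all $j$. Then Algorithm 2 returns a set $C$ with $|C|\le|S|$.*

We may assume $C\ne\emptyset$. Let $n_j$ be the weight of the points $x$ with $\delta_j(x,S)>1$. By (L1), $n_j\le N(S,r_j)$.

#### A.3.1 Separating the centers

Call phase $j$ *active* if it adds a center, and let $\tau_j$ be its last trigger. The triggers of one phase occur in rank order. Call a level-$i$ node *kept* if it ranks no later than $\tau_j$ for some active $j\le i$. Every trigger is kept, and the definition gives:

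- **(K)** If $\eta$ is kept, and $\eta'$ ranks no later than $\eta$ and has at least the level of $\eta$, then $\eta'$ is kept.

The *trail* of a center $c\in C$ is the path from its trigger down to $c$. Trails are disjoint, because each one is entirely unmarked just before its center is added and entirely marked afterwards. The *base* of $c$ is the lowest kept node on its trail. The *stem* of $c$ is the path from its base down to $c$.

**Lemma A.5.** *No point touches nodes on two different stems.*

*Proof.* Suppose $x$ touches a level-$l$ node $\eta$ on the stem of $c$ and a level-$i$ node $\nu$ on the stem of $c'\ne c$, where $i\le l$. These nodes are distinct, so (N1) gives $i<l$.

By both parts of Lemma A.2, $\eta$ is an ancestor of $\nu$. The trail of $c'$ contains $\nu$ but not $\eta$. Its base $a$ therefore has a level $p$ with $i\le p\le l-1$, and $\delta_p(x,a)\le10$ by Lemma A.2(1).

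We claim that $\eta$ has a kept child. If $p=l-1$, then $a$ is one. Otherwise $\delta_{l-1}(x,a)\le2$. Let $a'$ be the level-$(l-1)$ leader of the point of $a$. It has a higher level than $a$ and $\beta(a')\ge\beta(a)$, so it ranks before $a$ and is kept by (K). Since $\delta_{l-1}(x,a')\le10$, it is a child of $\eta$ by Lemma A.2(2).

By (K), the heir of $\eta$ is kept too. But this heir lies on the trail of $c$ strictly below its base, a contradiction. ∎

We now sort the centers of $C$ into three types. A center $c$ is *missed* if no point of $S$ touches its base. Otherwise, fix a point $s_c\in S$ that touches its base.

- If $s_c$ touches every node of the stem, then $c$ is *matched*.
- If not, let $\omega_c$ be the highest node of the stem that $s_c$ does not touch. If no point of $S$ touches $\omega_c$, then $c$ is *matched*, with *witness* $\omega_c$. If some point of $S$ does, then $c$ is *shared*.

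By Lemma A.5, the points $s_c$ are distinct. Call $s\in S$ a *stray* unless $s=s_c$ for a matched $c$. Each shared stem is touched by two points of $S$, and these touch no other stem. Hence
$$|S|=\#\text{matched}+\#\text{strays},\qquad \#\text{strays}\ge2\cdot\#\text{shared}.\tag{1}$$
Our goal is to show that also $\#\text{strays}\ge2\cdot\#\text{missed}$.

Let $W_j$ be the sum of $\beta$ over the witnesses of level at least $j$. Let $M_j$ be the same sum over the bases of missed centers that have level at least $j$. All these nodes lie on different stems, so their balls, each taken at the node's own level, are disjoint by Lemma A.5. None of the nodes is touched by $S$, so every point $x$ in these balls has $\delta_j(x,S)>1$. By (L3),
$$W_j+M_j\le n_j.\tag{2}$$

#### A.3.2 One inequality per critical phase

Call an active phase $j$ *critical* if $\tau_j$ ranks after $\tau_i$ for every active $i<j$. Fix a critical $j$, and let $C'$ be the set of centers just before the last iteration of phase $j$. Then $U_j(C')>b_j$, and $C'$ marks every node of level at least $j$ that ranks before $\tau_j$.

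All triggers of later phases rank before $\tau_j$, so they have level below $j$. Consequently, **every center whose trigger has level at least $j$ and differs from $\tau_j$ lies in $C'$.**

Call a point *lost* if its level-$j$ owner is not marked by $C'$. The lost points have total weight $U_j(C')$. Say that $s\in S$ *loses at $j$* if $B_j(s)$ contains a lost point.

**Lemma A.6.** *If $s$ loses at $j$, then no level-$j$ node within $\delta_j$-distance $8$ of $s$ ranks before $\tau_j$. In particular, $\beta_j(s)\le\beta(\tau_j)$.*

*Proof.* Such a node would be within distance $9$ of every $x\in B_j(s)$. The owner of $x$ would then rank before $\tau_j$ and be marked. For the second claim, apply the first to the leader of $s$. ∎

**Lemma A.7.** *Let $c$ be a matched center whose trigger is not $\tau_j$. If $s_c$ loses at $j$, then $c$ has a witness of level at least $j$, and $\beta_j(s_c)\le\beta(\omega_c)$.*

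*Proof.* Let $a$ be the base of $c$ and $p$ its level.

Suppose first that $p\le j$. Since $a$ is kept and $j$ is critical, $a$ ranks no later than $\tau_j$. It lies on a different trail, so it ranks strictly before $\tau_j$. If $p=j$, this contradicts Lemma A.6, because $s_c$ touches $a$. If $p<j$, then $\beta_j(s_c)\ge\beta(a)$ by (L4). The level-$j$ leader of $s_c$ then ranks before $a$, which again contradicts Lemma A.6.

So $p>j$, and therefore $c\in C'$. Let $\eta$ and $\eta^+$ be the nodes of its stem at levels $j$ and $j+1$, and let $x\in B_j(s_c)$ be lost. Suppose $s_c$ touches both nodes. The owner of $x$ is within $\delta_j$-distance $10$ of $s_c$, so it is a child of $\eta^+$ by Lemma A.2(2). It ranks no later than $\eta$, because $\delta_j(x,\eta)\le3$. As $\eta$ is the heir of $\eta^+$, the owner is $\eta$. But $c$ marks $\eta$, so $x$ is not lost, a contradiction.

Hence the witness $\omega_c$ exists and has some level $l\ge j$. It is not the base, so it is the heir of a stem node that $s_c$ touches. By Lemma A.2(2), the level-$l$ leader of $s_c$ is a child of that same node. Thus $\beta(\omega_c)\ge\beta_l(s_c)\ge\beta_j(s_c)$. ∎

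Let $Z_j$ be the sum of $\beta_j(s)$ over the strays that lose at $j$. A lost point either has $\delta_j(x,S)>1$ or lies in $B_j(s)$ for some $s$ that loses at $j$. Such an $s$ is a stray, or is covered by Lemma A.7, or equals $s_c$ for the one center with trigger $\tau_j$. In the last case Lemma A.6 applies. By (L3),
$$(1+2\theta)\,n_j\ \le\ b_j\ <\ U_j(C')\ \le\ n_j+\theta\big(Z_j+W_j+\beta(\tau_j)\big).$$
By (2), $2n_j-W_j\ge2M_j$. We conclude that
$$Z_j-2M_j>-\beta(\tau_j)\qquad\text{for every critical }j.\tag{3}$$

#### A.3.3 Counting the centers

Let $j_1<\dots<j_q$ be the critical phases. Put $j_{q+1}=h+1$ and $\lambda_a=\beta(\tau_{j_a})$. Then $j_1$ is the lowest active phase and $\lambda_1\ge\dots\ge\lambda_q>0$. Moreover, $\tau_{j_a}$ ranks last among the $\tau_i$ with $i<j_{a+1}$.

Let $t_a$ be the number of missed centers whose base has level in $[j_a,j_{a+1})$. Bases are kept, so every missed center is counted once, and a base counted by $t_a$ has $\beta\ge\lambda_a$. Hence
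$$M_{j_a}\ge\sum_{e\ge a}t_e\lambda_e.$$

Let $\sigma_a$ be the number of strays for which $j_a$ is the highest critical phase at which they lose. A stray $s$ that loses at $j_a$ is counted by some $\sigma_e$ with $e\ge a$. By Lemma A.6, it has $\beta_{j_a}(s)\le\beta_{j_e}(s)\le\lambda_e$. Hence
$$Z_{j_a}\le\sum_{e\ge a}\sigma_e\lambda_e.$$

Define the integers $P_a=\sum_{e\ge a}(\sigma_e-2t_e)$. By (3) and summation by parts,
$$-\lambda_a\ <\ \sum_{e\ge a}(\sigma_e-2t_e)\lambda_e\ =\ \lambda_aP_a-\sum_{e>a}(\lambda_{e-1}-\lambda_e)P_e .$$
If $P_e\ge0$ for all $e>a$, this gives $P_a>-1$, and so $P_a\ge0$. Downward induction from $a=q$ yields $P_1\ge0$. Therefore $\#\text{strays}\ge2\cdot\#\text{missed}$.

Averaging this with the inequality in (1) gives $\#\text{strays}\ge\#\text{shared}+\#\text{missed}$. Thus
$$|S|\ \ge\ \#\text{matched}+\#\text{shared}+\#\text{missed}\ =\ |C|,$$
which proves Theorem A.4. ∎

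### A.4 Proving Theorem 4.1

The tree has up to $n(h+1)$ nodes. We first compress it.

**Lemma A.8.** *The tree can be reduced to at most $10n$ nodes, in linear time, without changing $U$.*

*Proof.* Splice out every node that has a single child and the same mass as that child. The two are always marked together, so $U$ is unchanged.

To count what remains, call a level-$j$ node *crowded* if another level-$j$ node is within $\delta_j$-distance $19$. The level-$j$ owner and the level-$j$ ancestor of any point are within distance $19$ of each other. So the mass of an uncrowded node equals the weight of its leaves. Every remaining node is therefore a leaf, a node with several children, a crowded node, or the parent of a crowded node.

Let $y_j$ be the number of crowded level-$j$ nodes. Assign to each $a\in V_{j+2}$ its level-$j$ leader. If that leader is crowded, also assign a second crowded node within distance $19$ of it. Assigned nodes are within $\delta_j$-distance $27$ of $a$, and hence within $\delta_{j+2}$-distance $2$. By (N1), no node is assigned twice. Thus $|V_{j+2}|\le|V_j|-y_j/2$.

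This inequality also holds for $j\ge h-1$ if we set $|V_{h+1}|=|V_{h+2}|=1$. Summing over $j$ gives $\sum_jy_j\le4n$. At most $n+n+4n+4n$ nodes remain. ∎

**Theorem A.9.** *For any $(\gamma,\theta)$-ladder, Algorithm 1 followed by Lemma A.8 gives a $(95\gamma^2,\,1+2\theta)$-fit with at most $10n$ nodes.*

*Proof.* Condition 1 is Lemma A.3. For condition 2, run Algorithm 2 with $b_j=(1+2\theta)N(S,r_j)$. Its output $C$ is nonempty because $b_h=0$, and $|C|\le|S|$ by Theorem A.4.

Let $\alpha=95\gamma^2$, so that $R_{j+1}=\alpha r_j$. If $\alpha r\ge R_h$, then $U(C,\alpha r)=0$. If $R_j\le\alpha r<R_{j+1}$, then $r<r_j$ and
$$U(C,\alpha r)=U_j(C)\le(1+2\theta)N(S,r_j)\le(1+2\theta)N(S,r).\qquad∎$$

Theorem 4.1 follows by taking the exact ladder, for which each level is built in $O(n^2)$ time.

## B Proofs for Section 5

**Proof of Theorem 5.1.** Give each non-root node the length
$$\ell(\eta)=m(\eta)\big(g(R(\mathrm{parent}(\eta)))-g(R(\eta))\big),$$
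and give the root length zero. Then $\int U(C,r)\,dg(r)$ is the total length of the unmarked nodes. The algorithm of [9, 11] minimizes this quantity. We include a proof because our masses are arbitrary.

Let $H(\eta)$ be the greatest total length of a path from $\eta$ down to a leaf. Link each internal node to a child of largest $H$. This splits the tree into $n$ paths, each ending in a leaf. Sort their lengths as $L_1\ge\dots\ge L_n$, and order the leaves accordingly. Then $C_k$ marks length at least $L_1+\dots+L_k$.

Fix $\lambda\ge0$. We claim that any set $C$ of leaves below $\eta$ marks length at most $\lambda|C|+\sum(L-\lambda)^+$ in the subtree of $\eta$. Here $L$ ranges over the lengths of the paths restricted to that subtree. We use induction.

- If some child has $H\ge\lambda$, the claimed bound is the sum of the children's bounds plus $\ell(\eta)$.
- Otherwise, the first center marks at most $H(\eta)\le\lambda+(H(\eta)-\lambda)^+$, and each further center adds at most $\lambda$.

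Taking $\lambda=L_k$ at the root shows that no $k$ centers mark more than $C_k$ does.

Now let $|S|\le k$, and let $C$ be given by condition 2. Then
$$\int N(C_k,r)\,dg\ \le\ \int U(C_k,r)\,dg\ \le\ \int U(C,r)\,dg\ \le\ \kappa\int N(S,r/\alpha)\,dg .$$
The first integral is $\sum_xw(x)g(d(x,C_k))$, and the last is $\sum_xw(x)g(\alpha\,d(x,S))$. ∎

**Proof of Theorem 5.2.** We use the uncompressed, ranked tree of any ladder, with $\alpha=95\gamma^2$ and $\kappa=1+2\theta$. Assume $k<n$ and $\varepsilon\le1$. Fix $q>1$, and put $L=\lceil\log_5(n/\varepsilon)\rceil$ and $Q=\lceil\log_qn\rceil$.

A *guess* is a level $J\ge1$ together with non-increasing integers $e_j\in[0,Q]$ for $J_0\le j<J$, where $J_0=\max(0,J-L)$. For each guess, run Algorithm 2 with
$$b_j=0\ \ (j\ge J),\qquad b_j=\kappa q^{e_j}\ \ (J_0\le j<J),\qquad b_j=\infty\ \ (j<J_0).$$
Discard outputs with more than $k$ centers. For each remaining output $C$, define $\hat v\in\mathbb R^n$ by $\hat v_i=\min\{R_j:U_j(C)<i\}$. By Lemma A.3, $\hat v_i$ is at least the $i$-th largest distance to $C$. Return the output with the smallest $\|\hat v\|$.

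Let $S$ be optimal, with distances $v_1\ge\dots\ge v_n$. Consider the guess in which $J$ is least with $r_J\ge v_1$ and $e_j=\lceil\log_qN(S,r_j)\rceil$. By Theorem A.4, its output $C$ is not discarded. For $r\ge R_{J_0}$ it satisfies
$$\#\{i:\hat v_i>r\}\le U(C,r)\le\kappa q\,N(S,r/\alpha).$$
Also $R_{J_0}\le5^{-L}\alpha r_{J-1}\le\alpha\varepsilon v_1/n$.

The sum of the $\ell$ largest entries of a vector $u\ge0$ is
$$\mathrm{Top}_\ell(u)=\int_0^\infty\min\big(\ell,\#\{i:u_i>r\}\big)\,dr.$$
Splitting this integral at $R_{J_0}$ gives $\mathrm{Top}_\ell(\hat v)\le\alpha(\kappa q+\varepsilon)\,\mathrm{Top}_\ell(v)$ for every $\ell\le n$. Fan's dominance theorem [14] says that if all top sums of one nonnegative vector are at most those of another, then so is every monotone symmetric norm. Hence $\|\hat v\|\le\alpha(\kappa q+\varepsilon)\|v\|$.

There are at most $h\binom{L+Q}{Q}$ guesses. With a heap, each takes $O(nh\log(nh))$ time and one norm evaluation. For part 1, take $q=1+\varepsilon$, note that $2^{L+Q}$ is polynomial in $n$, and rescale $\varepsilon$. For part 2, use
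$$\binom{L+Q}{Q}\le\Big(\frac{e(L+Q)}{Q}\Big)^{Q}=O_{q,\varepsilon}\big(n^{O(\log\log q/\log q)}\big),$$
and take $q$ large enough that the exponent is at most $\varepsilon/2$. ∎

## C Runtime Speedups

**Lemma C.1.** *Assume unit weights and $h=O(\log n)$. Suppose the metrics $\delta_j$ satisfy (L1) and (L2), and each is the rounded-up shortest-path distance in a graph of size at most $\Gamma$ whose vertices include $X$. Then, with high probability, we can extend them to a $(\gamma,4)$-ladder and build its tree in $\tilde O(\Gamma)$ time.*

*Proof.* We use two routines of Cohen [7], each taking $\tilde O(\Gamma)$ expected time. Given a radius and a set $Y$ of vertices, the first estimates how many elements of $Y$ lie within that radius of each vertex, up to any fixed factor and with high probability. The second takes $Y$ in uniformly random order and finds the first element within that radius of each vertex.

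*Ball weights.* The first routine gives powers of two $f_j(x)\ge1$ with $f_j(x)\le|B_j(x)|\le4f_j(x)$. Put $\beta_0=f_0$ and
$$\beta_{j+1}(y)=\max\Big(f_{j+1}(y),\ \max_{x:\,\delta_j(x,y)\le2}\beta_j(x)\Big).$$
This enforces (L4). It preserves (L3), because $B_j(x)\subseteq B_{j+1}(y)$ for these $x$. There are $O(\log n)$ possible values, and one multi-source shortest-path computation per value finds the inner maximum.

*Nets.* Process the values of $\beta_j$ in decreasing order. Among the points with the current value, discard those within distance $8$ of the current net. Add a maximal subset of the rest with pairwise distances greater than $8$. This ensures (N1) and (N2).

As in Thorup [20], we find the subset with Luby's algorithm [16], which takes $O(\log n)$ rounds in expectation. Each round orders the candidates randomly, selects those that come first within distance $8$ of themselves, and discards all candidates within distance $8$ of a selected one. This takes one call of the second routine and one shortest-path computation.

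*Parents and owners.* Parents take one shortest-path computation per level. Break the remaining ties in the ranking at random. Owners then take one call of the second routine per level and value. ∎

**Proof of Theorem 6.1.** For a graph, take $\gamma=1$ and divide the edge lengths by $r_j$ at level $j$.

In $\mathbb R^D$, we use locality-sensitive hashing, as in [12]. Concatenating the hash functions of Andoni and Indyk [1] gives a random hash, computable in $D\,n^{o(1)}$ time per point, with two properties. Points within distance $r_j$ collide with probability at least $n^{-4/\gamma^2-o(1)}$. Points farther apart than $\gamma r_j$ collide with probability at most $n^{-4}$.

Draw $n^{4/\gamma^2+o(1)}$ such hashes per level. By a union bound, with probability $1-o(1)$ every near pair shares a bucket and no far pair does, at every level. Join each point to its buckets by edges of length $1/2$, and let $\delta_j$ be the resulting distance on $X$. Then (L1) holds. Points with $\delta_j\le5$ are within distance $5\gamma r_j=r_{j+1}$, so cutting a shortest path into pieces of length at most $5$ gives (L2).

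In both cases, apply Lemma C.1 and Theorem A.9. The proof of Theorem 5.2(2) covers these ladders as well. ∎

## D Proofs for Section 7

**Part 1.** Let $X=\{1,\dots,n\}\subset\mathbb R$ with $w(i)=n^{n-i}$, so that $W\le2w(1)$. Let $u$ be the ultrametric of the tree and $A$ its diameter. Domination at the center set $\{n\}$ gives $AW\ge(n-1)w(1)$, so $A\ge(n-1)/2$.

By the strong triangle inequality, some point is at $u$-distance $A$ from point $1$. Let $k+1$ be the first such point. Then $u(i,k+1)=A$ for all $i\le k$, so the set $\{1,\dots,k\}$ has tree cost at least $A\,w(k+1)$. Any other set of at most $k$ centers omits some $i\le k$. By domination, its tree cost is at least $w(k)=n\,w(k+1)$. The optimum on the tree is therefore at least $\frac{n-1}{2}w(k+1)$, while
$$\mathrm{Cost}_d(\{1,\dots,k\})\le w(k+1)\sum_{t\ge1}t\,n^{1-t}\le4\,w(k+1).\qquad∎$$

**Part 2.** Take a bounded-degree expander with unit weights. In every set of at most $n/2$ vertices, a constant fraction have a neighbor outside the set. So if $|Z|\le n/2$, the number of vertices at distance at least $t$ from $X\setminus Z$ decays geometrically in $t$. Hence $\mathrm{Cost}_d(X\setminus Z)=O(|Z|)$.

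Suppose $\mathrm{Cost}_d\le\mathrm{Cost}_T\le\alpha\,\mathrm{Cost}_d$ on all center sets. Walk from the root to a leaf $s$, always entering a child with the most leaves. The subtrees hanging off this path have disjoint leaf sets $Z$, each of size at most $n/2$. Every node that $\{s\}$ leaves unmarked lies in one of these subtrees, and is also unmarked by the corresponding $X\setminus Z$. Thus
$$\mathrm{Cost}_T(\{s\})\le\sum_Z\mathrm{Cost}_T(X\setminus Z)=O(\alpha n).$$
Bounded degree gives $\mathrm{Cost}_d(\{s\})=\Omega(n\log n)$, so $\alpha=\Omega(\log n)$. ∎

**Part 3.** Put $\rho=3\alpha/2$, and take an integer $L>(2\rho+1)^2$. Place *hubs* $p_1,\dots,p_L$ of weight $4$ on a path with unit edges. Attach $L+1$ pendant points to each hub, the $t$-th at distance $\epsilon_t=(2\alpha)^{t-L-2}$. At hub $p_i$, the $t$-th pendant has weight $3$ if $t=i$, weight $1$ if $t=i+1$, and weight $2$ otherwise.

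All these stars have the same total weight $\omega$. For $t\le L$, the weight within distance $\epsilon_t$ of $p_i$ is $4+2t$, plus one if $t=i$. The same holds at distance $\alpha\epsilon_t$.

Suppose an $(\alpha,1)$-fit exists. Let $S$ be a nonempty set of hubs, and let $C$ be given by condition 2. Then $N(C,\alpha r)\le N(S,r)$ for all $r$. Taking $r=0$ shows that $C$ consists of exactly $|S|$ hubs. Taking $r=\epsilon_i$ shows that $p_i\in S$ implies $p_i\in C$. So $C=S$, and
$$U(S,\rho)\le N(S,3/2)\qquad\text{for every nonempty set }S\text{ of hubs}.\tag{4}$$

Every hub $p$ satisfies $U(\{p\},\rho)\ge N(\{p\},\rho)\ge(L-2\rho-1)\omega>0$. The root therefore has value greater than $\rho$, and the nodes with $R(\eta)\le\rho<R(\mathrm{parent}(\eta))$ partition the leaves.

By (4) applied to all hubs, such a node has mass zero if it contains no hub. If it contains $a$ hubs with $0<a<L$, apply (4) to the other hubs. At least one of the $a$ stars lies within distance $3/2$ of them, so the node has mass at most $(a-1)\omega$.

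Suppose $q$ of these nodes contain hubs. Let $a^*$ be the largest number of hubs in one of them, and let $p$ be a hub in that node. Then
$$(L-2\rho-1)\,\omega\ \le\ U(\{p\},\rho)\ \le\ \big(L-a^*-(q-1)\big)\,\omega .$$
Both $a^*$ and $q$ are therefore at most $2\rho+1$. Hence $L\le a^*q\le(2\rho+1)^2$, a contradiction. ∎
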